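# How Nearly Euclidean Must a Metric Be? The Sharp Dimension Dependence of $L^2$ Stability under the Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ricci flow has been proposed as a way to remove $L^2$-small perturbations from a nearly Euclidean metric on the parameter space of a neural network, where the dimension $n$ is very large. We determine, up to an absolute factor, how small such perturbations must be pointwise. On every manifold of bounded geometry with $n\ge3$, the critical bi-Lipschitz distortion has order $n^{-1/2}$. Below $1/(10\sqrt n)$, $L^2$ convergence of the initial metrics implies smooth convergence of their flows, and perturbations of a flat metric flow for all time. At $C/\sqrt n$, with $C$ absolute, perturbations tending to zero in $L^2$ can become singular arbitrarily early. On a closed manifold, their flows can also converge to any prescribed Ricci flow, up to scale.

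**Keywords:** Ricci flow, Stability, High dimension, Convex integration, Information geometry

## 1. Introduction

The parameter space of a neural network has very high dimension, while the stability theory of the Ricci flow treats the dimension as fixed. Chen et al. (2021) bring the two subjects together. They call a metric $\delta+\gamma$ *linearly nearly Euclidean* when the components of $\gamma$ are much smaller than one, and they state that the Ricci–DeTurck flow is stable under $L^2$-small perturbations of such metrics. Chen et al. (2024) build a training method on this statement. To apply it, one has to know what "nearly" must mean in dimension $n$, and what $L^2$ smallness achieves outside that range.

Simon (2002) constructed the flow from metrics that are $\varepsilon(n)$-close in $C^0$ to a smooth background. Schnürer et al. (2008) and Koch and Lamm (2012) proved the stability of Euclidean space under this hypothesis, and Deruelle and Kröncke (2021) treated ALE spaces in $L^2\cap L^\infty$. Burkhardt-Guim (2019), Cai and Wang (2026) and Chan et al. (2026) proved stability around more general Ricci flows. These works do not determine how the threshold depends on $n$. Lamm and Simon (2021) allow large distortion in dimension four under a Sobolev hypothesis. In the negative direction, Topping (2019) found metrics on $T^2$ that converge to a flat torus in the Gromov–Hausdorff sense, while their flows converge to a torus of twice the area. In that example the initial areas already converge to the wrong value.

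We fix a manifold $(\mathcal M^n,h)$ of bounded geometry with $n\geq 3$, and study metrics with $e^{-\varepsilon}h\le g\le e^{\varepsilon}h$. We prove the following.

1. **Stability for $\varepsilon=1/(10\sqrt n)$** (Theorem 8). If such metrics converge to $h$ in $L^2$, their flows converge smoothly to the flow of $h$. If $h$ is flat, every such metric flows for all time with $|\mathrm{Rm}|\le6/t$.
2. **Universality for $\varepsilon=23000/\sqrt n$** (Theorem 10). Let $\mathcal M$ be closed and let $g'$ be *any* metric on it. For every large $c$, there are such metrics that converge to $h$ in $L^2$ while their flows converge smoothly to the flow of $e^cg'$. A compactly supported version holds on every $\mathcal M$.
3. **Singularities for $\varepsilon=23000/\sqrt n$** (Theorem 11). There are such metrics, equal to $h$ outside a given ball, that converge to $h$ in $L^2$ and have lifespans tending to zero.

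We also obtain the sharp order for every Schatten norm. In the first statement, the new point is the dependence on $n$. To our knowledge the second is new even for $n=3$. Its main feature is that $\varepsilon$ does not depend on $g'$ or $c$.

The mechanism is a chain reaction. A rapid oscillation of the metric is damped almost at once, and the damping stretches the direction of oscillation by an amount quadratic in the Hilbert–Schmidt norm of the amplitude. That norm can be $\sqrt n$ times the operator norm. Once it exceeds an absolute constant, the stretching can supply a new oscillation at a coarser scale, and this can be repeated indefinitely.

Several ideas are borrowed. Quadratic back-reaction is familiar in general relativity (Burnett, 1989), and for warped products it is the source term of the flow of List (2008). Successive corrugations and the decomposition of a metric into squares come from Nash (1954), Kuiper (1955) and Gromov (1986). Our use of rare, large excursions resembles the staircase laminates of Faraco (2003).

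## 2. Ricci Flow

Throughout, $(\mathcal M^n,h)$ is connected and complete, with $n\ge3$. Its injectivity radius is positive, and its curvature is bounded together with all derivatives. Let $\mathcal B$ be the class of smooth metrics that are uniformly equivalent to $h$ and have bounded $h$-covariant derivatives of every order. Any member of $\mathcal B$ can replace $h$ in this definition. Hence an isometry between two members preserves $\mathcal B$. Tensor norms are Hilbert–Schmidt norms.

### 2.1 Short Time Existence

For $g\in\mathcal B$, let $g(t)$, $0\le t<T(g)$, be the maximal complete bounded-curvature solution of $\partial_tg=-2\operatorname{Ric}$ starting at $g$. The Ricci–DeTurck flow is
$$
\partial_t\bar g=-2\operatorname{Ric}(\bar g)+\mathcal L_W\bar g,\qquad W^k=\bar g^{ab}(\Gamma^k_{ab}-\tilde\Gamma^k_{ab}),\qquad \bar g(0)=g. \tag{1}
$$
Here $\tilde\Gamma$ belongs to a background, which will be either the fixed metric $h$ or its Ricci flow $h(t)$. We use the following standard facts (DeTurck, 1983; Shi, 1989; Chen and Zhu, 2006; Ladyzhenskaya et al., 1968).

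**Lemma 1.** *Equation (1) has a unique short-time solution in $\mathcal B$, and $\bar g(t)$ is isometric to $g(t)\in\mathcal B$. While the background exists, the solution continues as long as $\bar g$, $\bar g^{-1}$ and $\tilde\nabla\bar g$ stay bounded. These bounds, together with bounds on the background and the initial data, control all higher derivatives. At a time $t>0$, the background and the three bounds on $[t/2,t]$ suffice.*

We write $\Box=\partial_t-\Delta$ along the Ricci flow. In the gauge (1), it acts on functions as $\partial_t-A^{ab}\tilde\nabla_a\tilde\nabla_b$, where $A=\bar g^{-1}$. On a Euclidean background the coordinates satisfy $\Box x^i=0$, and Bochner's formula puts (1) in the equivalent form
$$
\partial_tA^{ij}=A^{ab}\partial_a\partial_bA^{ij}-2A^{ac}A^{bd}\Gamma^i_{ab}\Gamma^j_{cd}. \tag{2}
$$

For an inner product $G$ and a $G$-self-adjoint endomorphism $E$, we write $GE$ for $G(E\,\cdot,\cdot)$.

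**Definition 2.** If $G=he^E$, let $\lambda(G)\in\mathbb R^n$ be the list of eigenvalues of $E$, in any order. For $1\le\nu\le\infty$ put
$$
d_\nu(g,h)=\sup_{\mathcal M}|\lambda(g)|_{\ell^\nu},\qquad r_\nu=\min\{1,\ n^{1/\nu-1/2}\}.
$$
Thus $r_\infty=n^{-1/2}$, and $d_\infty(g,h)\le\varepsilon$ means $e^{-\varepsilon}h\le g\le e^\varepsilon h$.

**Definition 3.** The flows of $g_j$ *converge to the flow of* $\hat g$ if the following holds for each compact interval $J\subset(0,T(\hat g))$. For large $j$ the flow $g_j(t)$ exists on $J$, and it is isometric to metrics in $\mathcal B$ that converge to $\hat g(t)$ in every $C^k(\mathcal M)$, uniformly for $t\in J$.

### 2.2 Curvature Explosion on a Long Neck

We need a criterion for a singularity that survives small perturbations. The next lemma is a variant of Peachey (2026, Lemma 3.1). It allows negative scalar curvature and makes assumptions only at time zero.

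**Lemma 4.** *For each $n$ and $c_0\ge1$ there are $L$ and $T_*$ with the following property. Let $g\in\mathcal B$ have scalar curvature $R\ge-c_0$. Let $u:\mathcal M\to[-1,1]$ be smooth and locally constant outside a compact set, with $|\nabla u|\le1/L$ and with $R\ge1$ on $\{|u|<1\}$. Suppose that each of $\{u=1\}$ and $\{u=-1\}$ contains a smoothly embedded Euclidean ball of radius $L$ on which $\delta/4\le g\le4\delta$. Then $T(g)\le T_*$.*

**Proof.** See Appendix A. ∎

## 3. Evolution of Metrics below the Threshold

In this section the background in (1) is $h(t)$.

### 3.1 A Divergence between Metrics

Let $a_1,\dots,a_n$ be the eigenvalues of $h(t)$ with respect to $\bar g(t)$, and put
$$
\Phi=\sum_i(a_i-1-\log a_i).
$$
This is the Bregman divergence of $-\log\det$. It equals twice the Kullback–Leibler divergence between the centred Gaussians with covariances $\bar g^{-1}$ and $h^{-1}$. It takes the place of the power sums of eigenvalues used by Shi (1989) and Schnürer et al. (2008), whose exponents depend on $n$.

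Put $\kappa=1.11/0.9$. Evaluating $a-1-\log a$ at $0.9$ and $1.11$, and using that its second derivative is $a^{-2}$, we find
$$
\Phi\le\tfrac1{190}\quad\Longrightarrow\quad 0.9<a_i<1.11,\qquad \kappa^{-2}|\bar g-h|_h^2\le2\Phi\le\kappa^2|\bar g-h|_h^2. \tag{3}
$$

Let $\varphi:(\mathcal M,g(t))\to(\mathcal M,h(t))$ be the harmonic map heat flow with $g(t)=\varphi^*\bar g(t)$. Put $H=\nabla d\varphi$ and $v=|H|^2$.

**Lemma 5.** *Fix $T<T(h)$. There is $C=C(h,T)$, equal to zero if $h$ is flat, such that wherever $t\le T$ and $\Phi\le1/190$,*
$$
|\tilde\nabla A|_h^2\le4\kappa v,\qquad \Box\Phi\le-\tfrac89v+C\Phi,\qquad \Box v\le-\tfrac14|\mathrm{Rm}|^2+16v^2+C(1+v).
$$

**Proof.** See Appendix B. ∎

The numerical coefficients here do not depend on $n$.

### 3.2 Finite Time Estimates

**Proposition 6.** *Fix $T<T(h)$. There is $\Lambda=\Lambda(h,T)\ge0$, equal to zero if $h$ is flat, with the following property. If $g\in\mathcal B$, $T'\le T$ and $e^{\Lambda T'}\sup\Phi(\cdot,0)<1/190$, then $\bar g(t)$ exists on $[0,T']$, and*
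$$
\sup\Phi(\cdot,t)\le e^{\Lambda t}\sup\Phi(\cdot,0),\qquad \|\bar g(t)-h(t)\|_{L^2}\le2e^{\Lambda t}\|g-h\|_{L^2}.
$$
*On compact subsets of $(0,T']$, all derivatives of $\bar g$ are bounded independently of $g$. If $h$ is flat, then $v\le1/(16t)$ and $|\mathrm{Rm}|\le6/t$.*

**Proof.** By Lemma 5 and the maximum principle, the bound on $\Phi$ holds as long as the solution exists. In particular, $\Phi$ stays below $1/190$.

Put $z=v/(\frac1{40}-\Phi)$. Since $\frac{16}{40}-\frac89<-\frac25$, Lemma 5 gives
$$
\Box z\le-\tfrac25z^2+C(1+z)-\frac{2\langle\nabla\Phi,\nabla z\rangle}{\frac1{40}-\Phi}.
$$
Hence $v\le C(h,T)/t$, and Lemma 1 gives existence and the derivative bounds.

If $h$ is flat, the same inequality gives $z\le5/(2t)$, so $v\le1/(16t)$. In every dimension, Hamilton's (1982) equation for the curvature gives $\Box|\mathrm{Rm}|\le8|\mathrm{Rm}|^2$ where $\mathrm{Rm}\ne0$. Therefore $Y=|\mathrm{Rm}|+36v$ satisfies
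$$
\Box Y\le-|\mathrm{Rm}|^2+\frac{9}{4t^2}.
$$
Where $Y\ge6/t$, we have $|\mathrm{Rm}|\ge15/(4t)$ and thus $\Box Y<-6/t^2$. The maximum principle gives $Y\le6/t$.

Finally, suppose $g-h\in L^2$. The difference $\bar g(t)-h(t)$ solves a linear parabolic system with bounded smooth coefficients, so it lies in $L^\infty_tL^2\cap L^2_tH^1$. We may therefore integrate by parts with respect to $h(t)$:
$$
\frac d{dt}\int\Phi\le\int|\operatorname{div}A|\,|\tilde\nabla\Phi|-\frac89\int v+C\int\Phi.
$$
By (3), $|\tilde\nabla\Phi|\le|\bar g-h|\,|\tilde\nabla A|\le0.13\,|\tilde\nabla A|$. A pointwise estimate of $\operatorname{div}A$ would lose a factor $\sqrt n$. Instead, two integrations by parts give
$$
\|\operatorname{div}A\|_{L^2}^2\le\|\tilde\nabla A\|^2_{L^2}+C\|A-h^{-1}\|_{L^2}^2,
$$
with $C=0$ in the flat case. Since $0.13\cdot4\kappa<8/9$, we obtain $\frac d{dt}\int\Phi\le\Lambda\int\Phi$. Now use (3) and $\kappa^2<2$. ∎

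**Corollary 7.** *If $g_j\in\mathcal B$ converge uniformly to $\hat g\in\mathcal B$, their flows converge to the flow of $\hat g$.*

**Proof.** Apply Proposition 6 with $\hat g$ in place of $h$, and interpolate between the $C^0$ estimate and the derivative bounds. ∎

### 3.3 Stability in the $L^2$-Norm

**Theorem 8.** *Let $1\le\nu\le\infty$.*

*(a) If $g_j\in\mathcal B$ satisfy $d_\nu(g_j,h)\le r_\nu/10$ and $g_j\to h$ in $L^2$, then their flows converge to the flow of $h$.*

*(b) If $h$ is flat and $g\in\mathcal B$ satisfies $d_\nu(g,h)\le r_\nu/10$, then $T(g)=\infty$ and*
$$
|\mathrm{Rm}|\le6/t,\qquad\|\bar g(t)-h\|_{L^2}\le2\|g-h\|_{L^2}.
$$
*If moreover $(\mathcal M,h)=(\mathbb R^n,\delta)$ and $g-\delta\in L^2$, then $\bar g(t)\to\delta$ uniformly.*

**Proof.** Hölder's inequality gives $|\lambda|_2\le1/10$. At time zero we therefore have
$$
\Phi=\sum_i(e^{-\lambda_i}-1+\lambda_i)\le e^{1/10}-\tfrac{11}{10}<\tfrac1{193}.
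$$
So Proposition 6 applies on an interval $[0,T']$ that depends only on $h$. If $h$ is flat, it applies on every interval.

For (a), fix any $t_0\in(0,T']$. Then $\bar g_j(t_0)\to h(t_0)$ in $L^2$ with bounded gradients, hence uniformly. Apply Corollary 7 from time $t_0$.

In (b), only the last assertion remains. It follows from the $L^2$ bound and $\sup|\partial\bar g(t)|\to0$. ∎

## 4. Evolution of Metrics above the Threshold

**Definition 9.** A smooth field $B$ of $h$-self-adjoint endomorphisms is *almost conformal* if
$$
\big(n-1+\sqrt{n-1}\big)B>(\operatorname{tr}B)I.
$$

For $n\ge3$ we have $n-1+\sqrt{n-1}>n$. Hence, for any bounded self-adjoint $E$, the field $cI+E$ is almost conformal once $c$ is large in terms of $n$ and $\sup|E|$.

**Theorem 10.** *Let $1\le\nu\le\infty$ and $\hat g=he^{\chi B}$, where $B$ is almost conformal and $0\le\chi\in C_c^\infty(\mathcal M)$. There are smooth metrics $g_j$, equal to $h$ outside $\operatorname{supp}\chi$, such that*
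$$
d_\nu(g_j,h)\le23000\,r_\nu,\qquad g_j\to h\ \text{in }L^2, \tag{4}
$$
*and the flows of $g_j$ converge to the flow of $\hat g$.*

*In particular, if $\mathcal M$ is closed, one may take $\hat g=e^cg'$ for any metric $g'$ and any sufficiently large $c$.*

**Theorem 11.** *Let $1\le\nu\le\infty$. For every nonempty open set in $\mathcal M$ there are smooth metrics $g_j$, equal to $h$ outside a compact subset of it, that satisfy (4) and $T(g_j)\to0$.*

We construct these metrics backwards from $\hat g$, adding finer and finer oscillations which the flow will undo.

### 4.1 Short Time Evolution of an Oscillating Metric

**Definition 12.** A metric $\hat g\in\mathcal B$ is *attained from* $\mathcal S\subset\mathcal B$ if there are $g_j\in\mathcal S$ and $t_j\to0$, with $0\le t_j<T(g_j)$, such that the $g_j(t_j)$ are isometric to metrics in $\mathcal B$ converging uniformly to $\hat g$.

**Lemma 13.** *In this situation the flows of $g_j$ converge to the flow of $\hat g$. If every member of $\mathcal S$ is attained from $\mathcal S'$, then so is $\hat g$.*

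**Proof.** The first claim follows from Corollary 7, since $t_j\to0$.

For the second, fix $\eta>0$ and choose $0<t<\eta$ with $d_\infty(\hat g(t),\hat g)<\eta$. By the first claim, some $g\in\mathcal S$ has $g(t)$ within $\eta$ of $\hat g(t)$, up to isometry. Likewise, some $g'\in\mathcal S'$ has $g'(t)$ within $\eta$ of $g(t)$, up to isometry. Since $d_\infty$ is invariant under simultaneous pullback, $g'(t)$ is isometric to a member of $\mathcal B$ within $3\eta$ of $\hat g$. ∎

Let $G$ be an inner product and $\xi\ne0$ a covector. Let $\Pi$ be the $G$-orthogonal projection onto the line perpendicular to $\ker\xi$. Let $S$ be $G$-self-adjoint, with $S\Pi=0$ and $\operatorname{tr}S^2=1$. For $p,q>0$ define
$$
G[p,q]=G\exp\big(\log(pq)\,\Pi+\log(p/q)\,S\big). \tag{5}
$$
Then $G[1,1]=G$. The next lemma says that the flow averages $p$ and $q$ linearly, however large their oscillation.

**Lemma 14.** *Let $g\in\mathcal B$, and let $\ell$ be smooth with $d\ell\ne0$ on an open set $O$. Take $\xi=d\ell$ and a smooth field $S$ as above on $O$. Let $p(x,\theta)$ and $q(x,\theta)$ be smooth, positive and $2\pi$-periodic in $\theta$ with mean one. Assume $p=q=1$ for $x$ outside a compact subset of $O$. Put*
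$$
g_N(x)=g(x)\big[p(x,N\ell(x)),\,q(x,N\ell(x))\big]\ \text{ on }O,\qquad g_N=g\ \text{ elsewhere}.
$$
*Then $g$ is attained from $\{g_N:N\ge N_0\}$ for every $N_0$.*

**Proof.** See Appendix C. ∎

We now let $S,p,q$ depend on the value of the metric as well. A *move* is a map $(x,G,\theta)\mapsto G[p,q]$ of the following kind. The data $S,p,q$ are smooth on an open subset of the bundle of inner products over which $d\ell\neq0$. The functions $p,q$ have mean one in $\theta$, and equal one outside a compact subset of that open set. Elsewhere the move is the identity.

Applying a move to a metric $g$ means setting $G=g(x)$ and $\theta=N\ell(x)$. By Lemmas 13 and 14, **a metric is attained from the metrics produced from it by any fixed finite sequence of moves**. The frequencies may be required to be as large as we wish. What remains is a finite-dimensional problem.

### 4.2 Concentration on a Set of Small Measure

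For $\lambda\in\mathbb R^n$ put $y_j=\lambda_j+1/n$ and $\sigma=\sum_jy_j$, and define
$$
\mathcal C=\big\{\lambda:\ y_j>0\text{ for all }j,\quad|y|^2<\tfrac25\sigma^2\big\}.
$$
Since $n\ge3$, we have $0\in\mathcal C$. Write $Z=\operatorname{supp}\chi$.

**Lemma 15.** *For each $\eta>0$, the metric $\hat g$ of Theorem 10 is attained from smooth metrics $g$ such that $g=h$ outside $Z$, $\lambda(g)\in\mathcal C$ everywhere, and $\operatorname{vol}_h\{|\lambda(g)|_2>\eta\}<\eta$.*

**Proof.** Put $\alpha=(n-1)^{-1/2}<1$, $S=\alpha(I-\Pi)$ and $Q=\Pi+S$. Then $G[p,1]=Ge^{(\log p)Q}$. We first note that
$$
\lambda(G)\in\mathcal C,\quad u\ge0\quad\Longrightarrow\quad\lambda(Ge^{uQ})\in\mathcal C. \tag{6}
$$
Indeed, $Ge^{uQ}\ge G$, and $\sigma$ increases by $u\operatorname{tr}Q=u(1+\sqrt{n-1})$. The number $|y|$ is the affine-invariant distance from $G$ to $e^{-1/n}h$, so it increases by at most $u|Q|=u\sqrt2$. Finally, $\sqrt2<\sqrt{2/5}\,(1+\sqrt2)$.

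Since $B$ is almost conformal, the endomorphism
$$
P=\frac1{1-\alpha}\Big(B-\frac{\operatorname{tr}B}{n-1+\sqrt{n-1}}\,I\Big)
$$
is positive definite, and $B=(1-\alpha)P+\alpha(\operatorname{tr}P)I$. Diagonalizing $P$ at a point expresses $B$ as a positive combination of commuting operators of the form $Q$. By (6), the path $G_t=he^{t\chi B}$, $0\le t\le1$, satisfies $\lambda(G_t)\in\mathcal C$.

Near each point of $Z\times[0,1]$, the positive form $G_tP$ is a positive combination of $n(n+1)/2$ linearly independent squares $d\ell^2$. A partition of unity gives a finite sum
$$
\chi\, G_tP=\sum_ac_a(x,t)\,d\ell_a^2,
$$
where each $c_a\ge0$ is smooth and supported over a compact set $Z_a\subset Z\cap\{d\ell_a\ne0\}$. Put $b_a=c_a|d\ell_a|^2_{G_t}$. Then $\chi P=\sum_ab_a\Pi_a$, so $\chi B=\sum_ab_aQ_a$. In other words,
$$
\partial_tG_t=\sum_ab_a(x,t)\,G_t\,Q_a(x,G_t). \tag{7}
$$

Let $\zeta(G)\in[0,1]$ be a smooth cutoff, supported where $\lambda(G)$ lies in a compact subset of $\mathcal C$, and equal to one near all the values $G_t(x)$. Let $\psi(\theta)\ge0$ be smooth, of mean one, and supported in an arc of length $\vartheta$. For $k=m,m-1,\dots,1$, and for each $a$ in turn, apply the move with phase function $\ell_a$ and
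$$
q=1,\qquad p=1+\frac{\zeta(G)\,b_a(x,k/m)}m\big(\psi(\theta)-1\big).
$$

For large $m$, independently of $\psi$, these moves preserve $\mathcal C$. If $p\ge1$, this is (6). If $p<1$, a point of $\operatorname{supp}\zeta$ is displaced by only $O(1/m)$.

At a point where $\psi$ vanishes in every move, the sequence is a first-order splitting scheme for (7), run backwards from $G_1=\hat g$. Its final value is $h+O(1/m)$, uniformly in $x$. Fix $m$ so that $|\lambda|_2\le\eta$ at all such points.

Since $d\ell_a\ne0$ on $Z_a$, the volume of $\{x\in Z_a:\psi(N\ell_a(x))\ne0\}$ is at most $\vartheta\operatorname{vol}(Z_a)$ for large $N$. The number of moves is now fixed, so a small $\vartheta$ makes the total exceptional volume less than $\eta$. ∎

### 4.3 Reduction of the Amplitude

The metrics of Lemma 15 may be very large on the exceptional set. We now reduce them to a universal size without changing them where they are close to $h$.

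Let $f$ be a smooth symmetric function on a symmetric open set $\Omega\subset\mathbb R^n$. We also write $f(G)$ for $f(\lambda(G))$. Our functions will be smooth expressions in traces of functions of $G$, so they are smooth in $G$.

**Definition 16.** A point $\lambda\in\Omega$ is *flexible* for $f$ if there are an index $i$ and a unit vector $s$ such that
$$
s_i=0,\qquad\nabla f\cdot s=0,\qquad\partial_if>\max\{0,\ 2D^2f(s,s)\}.
$$

**Lemma 17.** *Suppose $\lambda(G_0)$ is flexible, where $G_0$ is an inner product at $x_0$. There is a move, acting only within an arbitrarily small neighbourhood of $(x_0,G_0)$, with the following property. Each $(x,G)$ is either fixed for all $\theta$, or has $f$ strictly decreased for all $\theta$. The second alternative holds near $(x_0,G_0)$.*

**Proof.** Diagonalize $G_0$ with respect to $h$. Choose $\ell$ so that $d\ell(x_0)$ is the $i$-th dual basis vector, and extend $S=\operatorname{diag}(s)$ smoothly to nearby $(x,G)$, keeping the conditions in (5).

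Put $F(p,q)=f(G[p,q])$, and take all derivatives at $p=q=1$. Write $e_\pm=(1,\pm1)$. At $(x_0,G_0)$ we have $F=f(\lambda+\log(pq)e_i+\log(p/q)s)$, so
$$
DF(e_+)=2\partial_if>0,\qquad DF(e_-)=0,\qquad D^2F(e_-,e_-)=4D^2f(s,s)-2\partial_if<0.
$$
For nearby $(x,G)$ define
$$
\mathbf n=\frac{e_+}{DF(e_+)},\qquad\mathbf t=e_--DF(e_-)\,\mathbf n,\qquad\mu=-D^2F(\mathbf t,\mathbf t)>0.
$$
The loop
$$
(p,q)=(1,1)+a\cos\theta\;\mathbf t+\tfrac14\mu a^2\cos2\theta\;\mathbf n
$$
has mean $(1,1)$. Since $DF(\mathbf t)=0$ and $DF(\mathbf n)=1$, Taylor's formula gives
$$
F(p,q)-f(G)=\tfrac14\mu a^2\cos2\theta-\tfrac12\mu a^2\cos^2\theta+O(a^3)=-\tfrac14\mu a^2+O(a^3).
$$
Take for $a=a(x,G)\ge0$ a small multiple of a bump function at $(x_0,G_0)$. ∎

**Lemma 18.** *Let $f_\tau$, $\tau\in[\tau_0,1]$, be a smooth family of such functions on $\Omega$, and put $K_\tau=\{f_\tau\le0\}$. Assume that:*

1. *the set $\{(\tau,\lambda):\lambda\in K_\tau\}$ is compact;*
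2. *$f_\tau$ is independent of $\tau$ on a symmetric open set $U\subset\Omega$;*
3. *every point of $K_\tau\setminus U$ is flexible for $f_\tau$.*

*Let $U_0\subset U$ be compact and symmetric. Then there is a finite sequence of moves that fixes every $G$ with $\lambda(G)\in U_0$ and, over $Z$, sends $\{\lambda\in K_{\tau_0}\}$ into $\{\lambda\in K_1\}$ for all values of the phases.*

**Proof.** We identify subsets of $\Omega$ with the corresponding sets of inner products over $Z$. Fix $\tau$. Cover the compact set $K_\tau\setminus U$ by the regions of strict decrease of finitely many moves from Lemma 17, chosen to fix $U_0$. Let $\Psi$ be their composition.

For any phases, $\Psi$ either fixes a point or strictly decreases $f_\tau$ there. On $K_\tau\setminus U$ the decrease is strict, because such a point is moved at least once.

We claim that $\Psi(K_{\tau'})\subset K_{\tau''}$ for all $\tau',\tau''$ near $\tau$. Otherwise there are $\tau_k',\tau_k''\to\tau$ and points $G_k\in K_{\tau_k'}$ whose images $G_k'$, for some phases, lie outside $K_{\tau''_k}$. Pass to a subsequence along which the phases converge, $G_k\to G\in K_\tau$ and $G'_k\to G'$. Then $f_\tau(G')\ge0\ge f_\tau(G)$, which forces $G'=G\in U$. For large $k$, both $G_k$ and $G_k'$ therefore lie in $U$, and
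$$
f_{\tau_k''}(G_k')=f_\tau(G_k')\le f_\tau(G_k)=f_{\tau_k'}(G_k)\le0.
$$
This is a contradiction. The lemma follows from the claim and the compactness of $[\tau_0,1]$. ∎

We apply Lemma 18 twice. The first application is the chain reaction, and the second produces the factor $n^{-1/2}$. In both we take $U_0=\{|\lambda|_2\le1/(2n)\}$.

**Lemma 19.** *Over $Z$, every compact subset of $\mathcal C$ can be sent, by finitely many moves fixing $U_0$, into*
$$
\Sigma=\{\lambda:\ \lambda_j>-1/n\text{ for all }j,\quad|\lambda|_1\le3201\}.
$$

**Proof.** Choose $0<y_*<1/n$ smaller than every $y_j$ on the given compact set. Let $\beta\ge0$ be smooth on $(0,\infty)$, with $\beta(y)=y^{-2}$ near zero and $\beta=0$ on $[y_*,\infty)$. Choose a smooth $\omega$ with
$$
\omega=0\text{ on }(0,800],\qquad0\le\omega''(\sigma)\le\sigma^{-2},\qquad\omega'\ge\tfrac1{3200}\text{ on }[1600,\infty).
$$
On $\Omega=\{y_j>0\text{ for all }j\}$ put
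$$
f_\tau=\frac{|y|^2}{\sigma^2}-\frac25-\frac{40}\sigma+\sum_j\beta(y_j)+\tau\omega(\sigma),\qquad U=\{\sigma<800\}.
$$
For small $\tau_0>0$, the set $K_{\tau_0}$ contains the given compact set. The terms with $\beta$ and $\omega$ ensure the compactness required in Lemma 18.

Let $\lambda\in K_\tau\setminus U$, ordered so that $y_1\ge y_2\ge\cdots$. Then $|y|^2\le0.45\,\sigma^2$, so $y_1+y_2<0.95\,\sigma$. It follows that $y_3\ge\sigma/(20n)>y_*$. Thus $\beta$ vanishes near $y_1,y_2,y_3$. Since $|y|^2\le y_1\sigma$,
$$
\partial_1f_\tau=\frac2{\sigma^2}\Big(y_1-\frac{|y|^2}\sigma\Big)+\frac{40}{\sigma^2}+\tau\omega'\ge\frac{40}{\sigma^2}.
$$
Choose a unit vector $s\in\operatorname{span}(e_2,e_3)$ orthogonal to $\nabla f_\tau$. Put $b=s_2+s_3$, so that $b^2\le2$. Then
$$
D^2f_\tau(s,s)=\frac2{\sigma^2}-\frac{8(y\cdot s)b}{\sigma^3}+\frac{6|y|^2b^2}{\sigma^4}-\frac{80b^2}{\sigma^3}+\tau\omega''b^2\le\frac{2+8+6+2}{\sigma^2}.
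$$
As $2\cdot18<40$, the point is flexible, and Lemma 18 applies.

For $\sigma\ge3200$ we have $\omega\ge1/2$ and hence $f_1>0$. Therefore $K_1\subset\Sigma$. ∎

**Lemma 20.** *Over $Z$, the set $\Sigma$ can be sent, by finitely many moves fixing $U_0$, into $\{|\lambda|_\infty\le23000/\sqrt n\}$.*

**Proof.** Put $m_0=3201^2/8+3201$ and $\varepsilon=\sqrt{96m_0/n}$. Then $1/n<\varepsilon/2$ and $2\varepsilon<23000/\sqrt n$.

Choose a smooth $\beta\ge0$ on $(-\varepsilon,\infty)$ that tends to infinity at $-\varepsilon$ and vanishes on $[-\varepsilon/2,\varepsilon/2]$. Require also that $0\le\beta'\le1$ on $[0,\infty)$ and $\beta'=1$ on $[\varepsilon,\infty)$. Choose a smooth nondecreasing $\omega$ with $\omega=0$ on $(-\infty,\varepsilon]$ and $\omega(2\varepsilon)>m_0$. On $\Omega=(-\varepsilon,\infty)^n$, for $0\le\tau\le1$, put
$$
f_\tau=\sum_j\Big(\frac{\lambda_j^2}8+\beta(\lambda_j)+\tau\omega(\lambda_j)\Big)-m_0,\qquad U=\{\max_j\lambda_j<\varepsilon\}.
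$$
The first two assumptions of Lemma 18 hold. Also $\Sigma\subset K_0$ and $K_1\subset\{|\lambda|_\infty<2\varepsilon\}$.

At a point of $K_\tau$, at most $32m_0/\varepsilon^2=n/3$ coordinates have modulus at least $\varepsilon/2$. So at least two coordinates lie in $(-\varepsilon/2,\varepsilon/2)$. In their span choose a unit vector $s$ orthogonal to $\nabla f_\tau$. Then $2D^2f_\tau(s,s)=1/2$. Outside $U$, some $\lambda_i\ge\varepsilon$, and there $\partial_if_\tau\ge1$. Hence the point is flexible. ∎

### 4.4 Arbitrary Limits and Early Singularities

**Proof of Theorem 10.** Let $0<\eta\le1/(2n)$, and let $g$ be one of the metrics of Lemma 15. The range of $\lambda(g)$ is a compact subset of $\mathcal C$. Apply to $g$ the moves of Lemma 19. If $\nu>2$, follow them by the moves of Lemma 20.

The resulting metrics satisfy $d_\nu\le23000\,r_\nu$. For $\nu\le2$ this follows from $|\lambda|_\nu\le|\lambda|_1$, and for $\nu>2$ from $|\lambda|_\nu\le n^{1/\nu}|\lambda|_\infty$. They agree with $g$ wherever $|\lambda(g)|_2\le\eta$.

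By Lemma 13, $\hat g$ is therefore attained from metrics that obey this bound, equal $h$ outside $Z$, and satisfy $\operatorname{vol}\{|\lambda|_2>\eta\}<\eta$. Let $\eta\to0$ and take a diagonal sequence $g_j$ in Definition 12. It is uniformly bounded and converges to $h$ in measure on $Z$, hence in $L^2$. By Lemma 13, its flows converge to the flow of $\hat g$.

For the last assertion, write $g'=he^E$ and take $\chi=1$, $B=cI+E$. ∎

**Proof of Theorem 11.** We build a rotationally symmetric metric $g_*$ on $\mathbb R^n$ that equals $\delta$ outside a compact set. Join the flat exterior, by a fixed transition, to a round cylinder of scalar curvature $2$ and length $5L$. Use the mirror transition to open the cylinder into a flat annulus wide enough to contain a ball of radius $L$. Close the annulus with a convex cap.

The scalar curvature of $g_*$ is at least $1-c_0$, for some $c_0\ge1$ independent of $L$. Take $L$ from Lemma 4. Then $g_*$ satisfies the hypotheses of that lemma with room to spare.

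Write $g_*=\delta e^{E_*}$. Fix a point $o$ in the given open set, and a cutoff $\chi$ supported in that set and equal to one near $o$. Using normal coordinates at $o$ and the radially parallel orthonormal frame, put $E_\rho(x)=E_*(x/\rho)$ for small $\rho$. Since $\sup|E_\rho|$ does not depend on $\rho$, a single constant $c$ makes every $cI+E_\rho$ almost conformal. Put
$$
\hat g_\rho=he^{\chi(cI+E_\rho)}.
$$

As $\rho\to0$, the metrics $\rho^{-2}e^{-c}\hat g_\rho$ converge smoothly to $g_*$ on compact sets in the coordinates $x/\rho$. Outside $\operatorname{supp}E_\rho$ their scalar curvature is $O(\rho^2)$. By Lemma 4, for small $\rho$, every metric in $\mathcal B$ that is sufficiently $C^2$-close to $\hat g_\rho$ has lifespan at most $\rho^2e^cT_*$.

Apply Theorem 10 to $\hat g_\rho$. For small $t_0\in(0,\rho)$ and then large $j$, the metric $g_j(t_0)$ is isometric to such a metric. Hence $T(g_j)\le\rho+\rho^2e^cT_*$. A diagonal sequence as $\rho\to0$ completes the proof. ∎

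**Remark.** Theorem 10 fails for $n=2$, because on a closed surface Gauss–Bonnet determines the area at time $t$ from the initial area. The factor $e^c$ is also needed. On a flat torus, (2) preserves the inequality $\bar g\ge e^{-\varepsilon}h$, so limits of arbitrarily small volume cannot occur.

## 5. Linearly Nearly Euclidean Metrics of Neural Networks

We return to metrics $g=\delta+\gamma$ on a parameter space $\mathbb R^n$.

**Corollary 21.** *If $g\in\mathcal B$ and $\sup|\gamma|\le0.09$, then $T(g)=\infty$ and $0.9\,I\le\bar g(t)^{-1}\le1.11\,I$ for all $t$. Each of the following conditions is sufficient:*
$$
\gamma=-ww^\top\text{ with }|w|\le0.3,\qquad|\gamma|_{\mathrm{op}}\le\frac{0.09}{\sqrt n},\qquad\max_{i,j}|\gamma_{ij}|\le\frac{0.09}n.
$$
*There is an absolute constant $C$ such that, for every $n\ge3$, neither of the last two conditions implies $T(g)=\infty$ when $0.09$ is replaced by $C$.*

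**Proof.** The hypothesis gives $|\lambda|_2\le0.09/0.91<1/10$, so Theorem 8 and (3) apply. Theorem 11 with $\nu=\infty$ gives the counterexample for the operator norm.

For the entries, take a metric $g_3\in\mathcal B$ on $\mathbb R^3$ with $T(g_3)<\infty$, and form its product with $\mathbb R^{n-3}$. Place the first factor along the three orthonormal vectors whose $j$-th entries are $n^{-1/2}$, $\sqrt{2/n}\cos(2\pi j/n)$ and $\sqrt{2/n}\sin(2\pi j/n)$. Then $|\gamma_{ij}|\le\frac3n\sup|g_3-\delta|$. ∎

The first condition covers the rank-one metric of Chen et al. (2021), in which $w=\tanh(\tau\xi)$ for the weight vector $\xi$, once $w$ is cut off so that $|w|\le0.3$. For this metric the natural-gradient preconditioner $\bar g(t)^{-1}$ stays well conditioned along the flow, whatever the number of parameters.

Their long-time stability theorem (Section 3.3 of that paper) is stated under $L^2$ smallness alone. Theorem 11 shows that it needs a pointwise hypothesis even on $\mathbb R^n$. It also shows that no fixed small bound on the components or the operator norm of $\gamma$ works in all dimensions.

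## 6. Conclusion

On every manifold of bounded geometry with $n\ge3$, the $L^2$ stability of the Ricci flow has a bi-Lipschitz threshold of order $n^{-1/2}$. Below it, a Bregman divergence between metrics controls the flow. At a constant multiple of it, arbitrarily $L^2$-small perturbations cause early singularities and, on closed manifolds, reproduce every Ricci flow up to scale.

The constants $1/10$ and $23000$ are not optimized, and we do not know whether $\sqrt n$ times the threshold has a limit. Our results concern the Ricci flow of a metric on parameter space. They make no claim that training itself follows this flow.

## Appendix A. Proof for Lemma 4

Put $F_0=1/(1+2c_0)$, $a=2F_0^2/n$ and $b=8c_0F_0/n$. Define $T_*$ by $\frac ab(e^{bT_*}-1)=2$, and suppose that $T(g)>T_*$.

Let $P_t$ be the solution operator of the heat equation along the flow. If $|\nabla f|\le k$, Bochner's formula gives $|\nabla P_tf|\le k$. Then $(P_tf)^2+2k^2t$ is a supersolution, so
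$$
P_t(f^2)\le(P_tf)^2+2k^2t. \tag{8}
$$

**Step 1: $P_{T_*}u$ has a zero.** Use the ball in $\{u=-1\}$ to define a smooth map $Y=(Y^0,\dots,Y^n):\mathcal M\to S^n$ with $|dY|\le C_n/L$. We take it to have degree one modulo two, and to send the complement of the ball to the pole $Y^0=1$.

By (8), $P_tY$ does not vanish for $t\le T_*$ if $L$ is large. It also tends to that pole at spatial infinity, uniformly in $t$. By homotopy invariance of the degree, $P_{T_*}Y/|P_{T_*}Y|$ reaches the opposite pole. Since $u\le Y^0$, the function $P_{T_*}u$ is negative somewhere. The other ball shows in the same way that it is positive somewhere. As $\mathcal M$ is connected, it has a zero.

**Step 2: the scalar curvature blows up.** The bound $R\ge-c_0$ is preserved, so $F=1/(R+2c_0)$ lies in $(0,1]$. From $\Box R\ge\frac2nR^2$ we get
$$
\Box F\le-\tfrac2n(1-2c_0F)^2\le-a+b(F-F_0),
$$
where the second inequality uses the tangent line at $F_0$. Initially $F-F_0\le u^2$. Hence
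$$
F-F_0\le e^{bt}P_t(u^2)-\tfrac ab(e^{bt}-1).
$$
At time $T_*$ and at a zero of $P_{T_*}u$, (8) bounds the right side by $2T_*e^{bT_*}L^{-2}-2$. For large $L$ this gives $F<0$, a contradiction. ∎

## Appendix B. Proof for Lemma 5

Let $X_{ijk}$ be symmetric in its last two indices. Expanding $\sum(X_{ijk}+X_{jki}+X_{kij})^2\ge0$ gives
$$
-2\sum X_{ijk}X_{jik}\le|X|^2,\qquad\text{and hence}\qquad\sum(X_{ijk}-X_{jik})^2\le3|X|^2. \tag{9}
$$

At a point, choose a $g(t)$-orthonormal frame $e_i$ and an $h(t)$-orthonormal frame $f_i$ with $d\varphi(e_i)=\sqrt{a_i}\,f_i$. Write $H(e_j,e_k)=\sum_iH^i_{jk}f_i$. Since $A=d\varphi\,d\varphi^*$,
$$
\tilde\nabla_{f_k}A^{ij}=a_k^{-1/2}\big(\sqrt{a_j}\,H^i_{jk}+\sqrt{a_i}\,H^j_{ik}\big).
$$
With (3), this gives the first inequality.

Let $D_t$ be the time derivative compatible with both evolving metrics. In the Weitzenböck formula for $d\varphi$, the Ricci tensor of the domain cancels, and
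$$
(D_t-\Delta)d\varphi\,(e_i)=\sqrt{a_i}\sum_j(a_j-1)R^{h}(f_i,f_j)f_j. \tag{10}
$$
Now $\Phi=|d\varphi|^2-2\log|\det d\varphi|-n$. Put $X_{ijk}=H^i_{jk}/\sqrt{a_i}$, and let $K^h_{ij}$ be the sectional curvature of $h(t)$ on $f_i\wedge f_j$. The chain rule gives
$$
\Box\Phi=-2v-2\sum X_{ijk}X_{jik}+2\sum_{i\ne j}K^h_{ij}(a_i-1)(a_j-1).
$$
By (9) and (3), the middle term is at most $v/0.9$, and the last term is at most $C\Phi$. This is the second inequality.

Next, differentiate (10) and commute derivatives. As usual under the Ricci flow, the terms containing $\nabla\operatorname{Ric}(g)$ cancel by the Bianchi identity. We obtain
$$
(D_t-\Delta)H^i_{ab}=2R_{acbd}H^i_{cd}+O(1+|H|).
$$
The error consists of terms containing the curvature of $h(t)$ or its derivative, so it vanishes when $h$ is flat. By Cauchy–Schwarz,
$$
\Box v\le-2|\nabla H|^2+4|\mathrm{Rm}|\,v+C(1+v).
$$

The Ricci identity reads $\nabla_aH^i_{bc}-\nabla_bH^i_{ac}=\pm\sqrt{a_i}\,R_{abci}+O(1)$, where the error again vanishes when $h$ is flat. Applying (9) for each $i$ and using $a_i>0.9$ gives $3|\nabla H|^2\ge\frac34|\mathrm{Rm}|^2-C$. The third inequality now follows from $4|\mathrm{Rm}|\,v\le\frac14|\mathrm{Rm}|^2+16v^2$. ∎

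## Appendix C. Proof for Lemma 14

**Step 1: the model problem.** Freeze $G$, $\xi$ and $S$. Choose linear coordinates $(z,x^2,\dots,x^n)$ on $\mathbb R^n$ in which $G$ is Euclidean, $\xi$ is a multiple of $dz$, and $S=\operatorname{diag}(0,s_2,\dots,s_n)$. Write $p=e^{l+w}$ and $q=e^{l-w}$, where $l$ and $w$ depend on $(z,t)$. Then
$$
G[p,q]=e^{2l}dz^2+\sum_{j\geq 2}e^{2s_jw}(dx^j)^2,\qquad\sum_js_j^2=1.
$$
The nonzero Christoffel symbols are
$$
\Gamma^z_{zz}=l_z,\qquad\Gamma^z_{jj}=-s_jw_z\,e^{2s_jw-2l},\qquad\Gamma^j_{zj}=\Gamma^j_{jz}=s_jw_z.
$$
The off-diagonal equations in (2) hold identically. The diagonal equations reduce to
$$
w_t=e^{-2l}w_{zz},\qquad l_t=e^{-2l}\big(l_{zz}-l_z^2+w_z^2\big).
$$
In terms of $p$ and $q$, these are the conservation laws
$$
p_t=\Big(\frac{p_z}{pq}\Big)_z,\qquad q_t=\Big(\frac{q_z}{pq}\Big)_z. \tag{11}
$$

For positive periodic data, the maximum principle bounds $p$ and $q$ above and below. Each then solves a uniformly parabolic scalar equation in divergence form. The De Giorgi–Nash and Schauder estimates (Ladyzhenskaya et al., 1968) give a global solution with all derivatives bounded.

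The means of $p$ and $q$ are conserved. By the Poincaré inequality, $p-1$ and $q-1$ decay exponentially in $L^2$ over a period, and hence uniformly. So the model solution converges uniformly to $G$. All these estimates are uniform over the models obtained by freezing $x$ in Lemma 14, because the nonconstant models come from a compact set of points $x$.

**Step 2: comparison with the model.** Fix $\eta>0$, and choose $t_*$ so that every model solution is within $\eta$ of its limit at time $t_*$. Let $C_0$ bound
$$
\mathcal N=|\bar g|+|\bar g^{-1}|+|\tilde\nabla\bar g|
$$
for all model solutions at all times.

Let $\bar g_N(t)$ solve (1) with initial metric $N^2g_N$ and fixed background $N^2h$. In this scaling, every derivative of the initial metric is bounded independently of $N$. Take normal coordinates around any sequence of points. Along a subsequence, the backgrounds converge smoothly to a Euclidean metric, and the initial metrics converge to a translate of a model initial metric, possibly a constant one.

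Let $t_N\le t_*$ be the largest time up to which $\bar g_N$ exists with $\mathcal N\le C_0+2$. By Lemma 1, all derivatives are bounded on $[0,t_N]$, uniformly in $N$. Hence every pointed subsequential limit solves (2) with bounded derivatives. By uniqueness, it is the corresponding model solution.

It follows that $\mathcal N\le C_0+1$ on $\mathcal M\times[0,t_N]$ for large $N$, and so $t_N=t_*$. The same compactness argument shows that $\bar g_N(t_*)$ is uniformly within $2\eta$ of $N^2g$ for large $N$.

Scaling back, $g_N(t_*/N^2)$ is isometric to a member of $\mathcal B$ within $2\eta$ of $g$. Since $\eta$ is arbitrary and $t_*/N^2\to0$ as $N\to\infty$, the lemma follows. ∎
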